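\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bayes}{\mathscr{B}}
\newcommand{\rec}{\mathscr{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wc}{\xrightarrow{\mathrm{w}}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}

\title{The Sequential Ensemble Transform in High Dimensions:\\
An Explicit Non-Bayesian Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

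\begin{document}
\maketitle

\begin{abstract}
We determine what the Sequential Ensemble Transform (SET) computes when the
parameter has a few data-informed directions and a large number $d$ of
uninformed Gaussian ones. If the number $N$ of particles tends to infinity with
$\log N=o(d)$, the optimal transport step converges to an explicit operator that
differs from Bayes' rule: each particle becomes an average of independent
particles, with coefficients given by the records of a random walk driven by the
importance weights. The condition $\log N=o(d)$ is sharp. We deduce the limit of
the whole algorithm and an exact formula for the variance it loses. We also show
that SET can freeze or erase the modes of a posterior, even when the mutation
kernels mix perfectly within each mode. The proof rests on a universality
theorem for transportation problems with dependent random costs.
\end{abstract}

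\section{Introduction}

In many Bayesian inverse problems the unknown is a discretized field, and the
observations constrain only a few of its directions. In the remaining directions
the posterior is close to the Gaussian prior. These directions do no harm to the
resampling step of a Sequential Monte Carlo (SMC) sampler \cite{DDJ}, which looks
at the importance weights only.

The Sequential Ensemble Transform of Myers, Thiery, Wang and Bui-Thanh
\cite{SET} replaces resampling, at each temperature, by the ensemble transform of
Reich \cite{Reich}; see also \cite{RDI}. One solves an optimal transport problem
between the unweighted and the weighted ensemble, and moves each particle to the
barycentre of its destinations. The transport cost involves all the coordinates,
informed or not.

For a fixed target, SET is consistent as $N\to\infty$ \cite[Theorem 8]{SET}.
Error bounds have since been obtained for entropic versions of the transform
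\cite{CTDD,BDJ}, and propagation of chaos for a class of transport ensemble
filters \cite{JBHM}. It is also known that the transform underestimates the
spread of a finite ensemble, which has motivated second-order corrections
\cite{AWR}. These works do not identify the output of the exact transform when
the dimension is large compared with $\log N$. Yet this is where SET is meant to
be used: the PDE example of \cite{SET} has $1170$ whitened coordinates, six
dominant informed directions, and $\log N\approx 7.6$. We therefore ask
\emph{which distribution SET samples from when most directions are uninformed.}

The answer is explicit. Let $\eta$ be the current law of the informed
coordinates. Take independent draws $X_0,X_1,\ldots$ from $\eta$, with importance
weights $W_0,W_1,\ldots$ normalized to have mean one, and define $A_k\ge0$ by
\begin{equation}\label{eq.A}
A_0+\cdots+A_k=\min\Big\{1,\ \max_{0\le l\le k}\,(W_0+\cdots+W_l-l)\Big\}.
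\end{equation}
Our main result, Theorem \ref{thm.main}, states that when $\log N=o(d)$ the
informed coordinates of the transformed ensemble converge to the law of
$\sum_kA_kX_k$. This law has the right mean, but it differs from the Bayesian
update whenever the weights are not constant. The variance of the uninformed
coordinates is multiplied by $\E\sum_kA_k^2$, which equals $2/e$ for exponential
weights. The theorem allows anisotropic priors, and it becomes false if
$\log N=o(d)$ is weakened to $\log N\le\alpha d$, for any $\alpha>0$.

The proof uses the objective method of Aldous and Steele \cite{Aldous,AS}. Local
limits of optimal matchings with independent costs are identified in
\cite{Aldous,ELMP}, and the Poisson weighted infinite tree is used for
high-dimensional stable matchings in \cite{HMP}. Our problem has unequal masses
and dependent costs. We handle it through the dual potentials, without ever
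estimating the optimal cost. That sparse high-dimensional geometric graphs
resemble graphs with independent edges is known \cite{LMSY}. We need a version
that is valid under the sole condition $\log N=o(d)$, and obtain it from an
estimate on Mehler's kernel.

Section \ref{sec.problem} sets up the model and Section \ref{sec.record} studies
the limit operator. Section \ref{sec.random} proves the universality theorem,
whose hypotheses are verified for Gaussian particles in Section \ref{sec.gauss}.
Section \ref{sec.set} contains the results on SET, Section \ref{sec.examples}
gives examples, and Section \ref{sec.conclusions} discusses what remains open.

\subsection*{Notations and conventions}
We write $\delta(x)$ for a Dirac mass, $\mu(f)$ for $\int f\,d\mu$, and $\wc$ for
weak convergence. Spaces of finite measures carry the weak topology. The Bayes
operator is $\bayes_\Psi(\eta)(f)=\eta(\Psi f)/\eta(\Psi)$. Limits are taken as
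$N\to\infty$, the dependence on $N$ is usually omitted, and ``w.h.p.'' means with
probability tending to one.

\section{Problem Statement}\label{sec.problem}

The parameter is $u=(x,z)$. The informed part $x$ lies in a closed convex set
$\cX\subset\R^m$ and the uninformed part $z$ lies in $\R^d$. The current
distribution is $\eta\otimes\gamma$, where
\[
\gamma=\cN(0,\Sigma),\qquad \Sigma=\mathrm{diag}(\lambda_1,\ldots,\lambda_d),
\qquad 0<\lambda_l\le1 .
\]
It is reweighted by a continuous potential $\Psi:\cX\to(0,\infty)$ that depends
on $x$ only. The objects $m,\eta,\Psi$ are fixed, while $d$ and $\Sigma$ depend
on $N$. The effective dimension is $D=\sum_l\lambda_l^2$. In whitened
coordinates, $D=d$.

\begin{assumption}\label{ass.main}
The particles $u_i=(x_i,z_i)$, $1\le i\le N$, satisfy the following.
\begin{enumerate}
\item The $x_i$ are deterministic, $\eta^N=\frac1N\sum_i\delta(x_i)\wc\eta$, and
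$\eta^N((1+|x|)\Psi)\to\eta((1+|x|)\Psi)<\infty$.
\item The $z_i$ are independent with law $\gamma$.
\item $\log N=o(D)$.
\end{enumerate}
\end{assumption}

Random $x_i$ that are independent of the $z_i$ are covered by conditioning. The
first condition makes $(1+|x|)\Psi$ uniformly integrable under the measures
$\eta^N$. Set
\[
w_i=\Psi(x_i)/\eta^N(\Psi),\qquad W(x)=\Psi(x)/\eta(\Psi).
\]
The ensemble transform takes a minimizer $P$ of
\begin{equation}\label{eq.LP}
\sum_{i,j}P_{ij}|u_i-u_j|^2\quad\text{subject to}\quad
P_{ij}\ge0,\quad\sum_jP_{ij}=1,\quad\sum_iP_{ij}=w_j,
\end{equation}
and returns the particles $u_i^\OT=(x_i^\OT,z_i^\OT)=\sum_jP_{ij}u_j$.

\section{The Record Transform}\label{sec.record}

Let $X_0,X_1,\ldots$ be independent with law $\eta$, let $W_k=W(X_k)$, and define
$A_k$ by \eqref{eq.A}. Then $A_0=\min(W_0,1)$. A centred random walk that is not
constant oscillates between $\pm\infty$ \cite[Chapter XII]{Feller}. Hence, almost
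surely, finitely many $A_k$ are nonzero and they sum to one. This also holds if
$W_0=1$ almost surely. We define the \emph{record transform} and its
\emph{variance factor} by
\[
\rec_\Psi(\eta)=\mathrm{Law}\Big(\sum_kA_kX_k\Big),\qquad
\kappa=\E\sum_kA_k^2 .
\]

\begin{prop}\label{prop.record}
Suppose that $W_0$ is not almost surely constant.
\begin{enumerate}
\item The law $\rec_\Psi(\eta)$ has the same mean as $\bayes_\Psi(\eta)$, is
smaller in the convex order, and is not equal to it.
\item Let $H_+$ be the first positive value, and $-H_-$ the first negative value,
of two independent random walks started at zero with steps distributed as
$W_0-1$. If $W_0$ has no atoms, then
\begin{equation}\label{eq.kappa}
\kappa=\E\big[\min(W_0,1)^2\big]+\E\big[\min(H_+,H_-)^2\big].
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Extend $(X_k)$ to $k\in\mathbb Z$ and let $S_k-S_{k-1}=W_k-1$. For $i<j$ set
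\begin{equation}\label{eq.levels}
q_{ij}=\mathrm{Leb}\{\text{levels crossed downwards by step $i$ and next crossed
by step $j$}\}.
\end{equation}
Then $A_k=q_{0k}$ for $k\ge1$, and oscillation gives $\sum_iq_{i0}=(W_0-1)_+$. By
stationarity, for $f\ge0$,
\[
\E\sum_kA_kf(X_k)=\E\Big[\Big(\min(W_0,1)+\sum_iq_{i0}\Big)f(X_0)\Big]
=\bayes_\Psi(\eta)(f).
\]
This gives the mean and, by Jensen's inequality, the convex order. On
$\{W_0<1\}$ we have $0<A_0<1$, and each $k\ge1$ with $A_k>0$ has $W_k>1$, so that
$X_k\ne X_0$. The inequality is therefore strict for $f(x)=\sqrt{1+|x|^2}$.

If $W_0$ has no atoms, the pairs with $q_{ij}>0$ are in bijection with the times
$k\in\mathbb Z$. Here $k$ maximizes $S$ on $[i,j-1]$. Conversely, $i-1$ and $j$
are the nearest times before and after $k$ at which $S$ exceeds $S_k$. Moreover
$q_{ij}=\min(S_{i-1}-S_k,\,S_j-S_k)$, which for fixed $k$ is distributed as
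$\min(H_-,H_+)$. Stationarity gives
$\E\sum_jq_{0j}^2=\E[\min(H_+,H_-)^2]$.
\end{proof}

\section{Optimal Transport with Random Costs}\label{sec.random}

In this section the $x_v$ satisfy Assumption \ref{ass.main}(1) and $W_0$ is not
almost surely constant. Put $\xi_v=w_v-1$, $I=\{v:\xi_v<0\}$ and
$J=\{v:\xi_v\ge0\}$. We give the complete graph on $\{1,\ldots,N\}$ the vertex
marks $x_v$ and random real edge costs $c_{vv'}$, which may be dependent.

The $R$-neighbourhood of a vertex consists of the vertices that can be reached
from it along at most $R$ edges of cost at most $R$, with all edges of cost at
most $R$ between them. Let $\TT$ be the Poisson weighted infinite tree on a
logarithmic scale: the costs from each vertex to its children form independent
Poisson processes of intensity $e^s\,ds$ on $\R$. Its root is $o$, and its
vertices carry independent marks $X_v\sim\eta$.

\begin{assumption}\label{ass.cost}
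The costs have the following two properties.
\begin{enumerate}
\item[(L)] For each $R$, the marked $R$-neighbourhoods of two independent uniform
vertices converge in law to those of the roots of two independent copies of
$\TT$.
\item[(E)] For each $\epsilon>0$ there is $s<\infty$ such that, w.h.p., any two
disjoint sets of at least $\epsilon N$ vertices are joined by an edge of cost at
most $s$.
\end{enumerate}
\end{assumption}

An \emph{optimal flow} is a random family of edge weights $q_{vv'}\ge0$, zero
except between $I$ and $J$, with real potentials $\phi_v$ such that
\begin{gather}
\phi_i+\phi_j\le c_{ij}\ \text{ for }(i,j)\in I\times J,
\quad\text{with equality if }q_{ij}>0,\label{eq.dual}\\
\frac1N\sum_v\Big|\sum_{v'}q_{vv'}-|\xi_v|\Big|\to0
\quad\text{in probability}.\label{eq.marg}
\end{gather}
The sizes and destinations of the pieces into which $v$ is split are recorded by
the measure
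\begin{equation}\label{eq.rho}
\rho_v=\min(w_v,1)\,\delta\big(\min(w_v,1),x_v\big)
+\one_{v\in I}\sum_jq_{vj}\,\delta(q_{vj},x_j).
\end{equation}
We shall show that the limit is always $\rho_\star=\sum_kA_k\,\delta(A_k,X_k)$.

\subsection{Tightness}

Call an edge of $\TT$ \emph{admissible} if it joins a vertex with $W(X_v)<1$ to
one with $W(X_v)>1$. An \emph{equilibrium} is a random marking $(q,\phi)$ of
$\TT$ with three properties. First, $q\ge0$ is supported on admissible edges and
sums to $|W(X_v)-1|$ at each $v$. Second, $\phi_v$ is finite when $W(X_v)\ne1$,
and \eqref{eq.dual} holds on admissible edges. Third, the marked tree is
involution invariant:
\[
\E\sum_{v\sim o}F(o,v)=\E\sum_{v\sim o}F(v,o)
\]
for every nonnegative function $F$ of the marked tree and a directed edge. Local
weak limits of uniformly rooted finite networks have this last property. It
implies that a statement holding almost surely at the root holds almost surely at
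every vertex \cite{AS,AL}.

\begin{lemma}\label{lem.tight}
Let Assumption \ref{ass.cost} hold and let $q$ be an optimal flow. Its potentials
can be chosen so that every subsequence has a further subsequence along which the
convergence in (L) holds jointly with the marks $(q,\phi)$ and with the measures
\eqref{eq.rho} at the roots. Each of the two limits is an equilibrium, and the
limiting measures are given by \eqref{eq.rho} on $\TT$.
\end{lemma}

\begin{proof}
The total flow is $(\beta+o(1))N$ in probability, with $\beta=\E(W_0-1)_+>0$. Add
a constant to $\phi$ on $I$ and subtract it on $J$, so that each of the sets
$\{i\in I:\phi_i\ge0\}$ and $\{i\in I:\phi_i\le0\}$ carries at least half of the
flow.

Fix $0<\epsilon<\beta/5$. By uniform integrability and \eqref{eq.marg}, there is
$\epsilon'>0$ such that, w.h.p., every set of fewer than $\epsilon'N$ vertices
carries flow at most $\epsilon N$. Call such sets small. Choose $s>0$ so that (E)
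holds for $(\epsilon',s)$ and so that, by (L), the vertices meeting an edge of
cost below $-s$ form a small set w.h.p.

The set $\{i:\phi_i\ge0\}$ is not small. By \eqref{eq.dual} it has no edge of
cost at most $s$ to $\{j:\phi_j>s\}$, so the latter set is small. Next, the edges
with $\phi_i\le0$ and $c_{ij}\ge-s$ carry flow greater than $\epsilon N$, and
those with positive flow have $\phi_j\ge-s$. Thus $\{j:\phi_j\ge-s\}$ is not
small, and (E) shows that $\{i:\phi_i>2s\}$ is small. It follows that, w.h.p.,
all but $3\epsilon N$ of the flow uses edges with $\phi_i\le2s$, $\phi_j\le s$
and $c_{ij}=\phi_i+\phi_j\ge-s$. On these edges
\begin{equation}\label{eq.bounded}
\max(|c_{ij}|,|\phi_i|,|\phi_j|)\le3s .
\end{equation}

Regard $q$ and $\phi$ as marks in the compact space $[-\infty,\infty]$, and
extract a limit by a diagonal argument in $R$. By \eqref{eq.bounded}, no flow
escapes along edges whose cost tends to infinity. This gives the vertex sums and
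the convergence of \eqref{eq.rho}. The same bound shows that every edge of
positive limiting flow has finite potentials, so $\phi_v$ is finite when
$W(X_v)\ne1$. Condition \eqref{eq.dual} then passes to the limit.
\end{proof}

\subsection{A comparison model}

We need one equilibrium that can be computed, and we obtain it from independent
Gumbel costs. This model serves only as a tool. The counting step below is a form
of the correspondence between permutations and weighted plane trees of Lu and
Song \cite{LS}, which proves a formula of Kochetkov \cite{Koch}. The use of
memoryless reduced costs follows \cite{DFM}. Call an admissible edge \emph{tight}
if $\phi_i+\phi_j=c_{ij}$.

\begin{lemma}\label{lem.ref}
There is an equilibrium in which the tight edges contain no doubly infinite path
and $(X_o,\rho_o)$ has the law of $(X_0,\rho_\star)$.
\end{lemma}

\begin{proof}
Let $c_{vv'}=\log(NE_{vv'})$ with independent standard exponential variables
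$E_{vv'}$. Property (L) is classical \cite{AS}, and (E) fails with probability at
most $4^N\exp(-e^s\epsilon^2N)$. Perturb each $\xi_v$ by at most $N^{-2}$, so
that $\xi$ is negative on $I$, positive on $J$, has sum zero, and has no other
vanishing nonempty subsum. The cheapest flow with these marginals is almost
surely unique and is supported on a spanning tree $T$. It satisfies
\eqref{eq.dual} and \eqref{eq.marg}.

\emph{Step 1: the law of $T$.} Call a bipartite spanning tree $t$ feasible if the
unique flow on it with these marginals is positive. Such a tree is optimal if and
only if the potentials determined by its edges satisfy \eqref{eq.dual}. On $t$
write $E_{ij}=a_ia_j$, with $a_{i_0}=1$ for a fixed $i_0\in I$. In logarithmic
coordinates this change of variables has Jacobian one. Optimality means
$E_{ij}\ge a_ia_j$ off $t$, so
\begin{equation}\label{eq.treelaw}
\PP(T=t)=\int\exp\Big(-\sum_Ia_i\sum_Ja_j\Big)
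\prod_{v\ne i_0}a_v^{\deg v-1}\,da_v=\frac{\prod_v(\deg v-1)!}{(N-2)!}.
\end{equation}
Indeed, integrating over the $a_j$ gives
$(\sum_Ia_i)^{-(N-1)}\prod_J(\deg j-1)!$, and what remains is a Dirichlet
integral.

\emph{Step 2: a representation of the flow.} Put the vertices in a uniform cyclic
order, let $S$ be the periodic walk with steps $\xi_v$, and define a flow by
\eqref{eq.levels}. It has the required marginals. We claim that it has the law of
the cheapest flow.

Start the walk at its maximum, so that $S_0=S_N=0$ and the intermediate values
are negative and distinct. Let $S_k$ be the largest of them. The first step $i$
and the last step $j$ are matched exactly on the levels in $(S_k,0)$; call $ij$
the top edge. Shortening these two steps by $|S_k|$ splits the walk into two
walks of the same kind, with $k$ and $N-k$ steps, where a single step of size
zero is allowed. By induction the flow is supported on a spanning tree, whose
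edges correspond to the times $1,\ldots,N-1$.

List the edges at each vertex by decreasing level, and retain only their cyclic
order. The tree, these cyclic orders and the top edge determine the order of the
steps. To see this, delete the top edge $ij$. The component of $i$ is the first
sub-walk and that of $j$ is the second. Their top edges, if any, are the
successors of $ij$ around $i$ and around $j$, so we can recurse. Hence at most
$(N-1)\prod_v(\deg v-1)!$ of the $(N-1)!$ cyclic orders produce a given feasible
tree. Its probability is thus at most \eqref{eq.treelaw}. Both laws have total
mass one, so they are equal.

\emph{Step 3: the limit.} Take a limit as in Lemma \ref{lem.tight}, keeping the
indicator of $T$ as an extra mark. The marks of a uniform vertex and of its
successors in the cyclic order converge in law to $X_0,X_1,\ldots$. The flow that
it sends to its $k$th successor is the continuous function $A_k$ of the perturbed
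weights. Since $\sum_kA_k=1$, the pair $(X_o,\rho_o)$ has the stated law.

Given $T$ and the costs on $T$, the variables $e^{c_{ij}}-e^{\phi_i+\phi_j}$ for
$ij\notin T$ are exponential with mean $N$. The expected number of them at the
root that are below $\epsilon$ is at most $\epsilon$. So in the limit every tight
edge belongs to $T$.

Finally, let $k^-<k<k^+$ be the nearest times at which $S$ exceeds $S_k$. If
$S_{k^-}\le S_{k^+}$, the steps $k^-+1,\ldots,k$ are matched among themselves,
except through the edge of time $k$. Otherwise the same holds for the steps
$k+1,\ldots,k^+$. Deleting this edge thus leaves a component with at most
$k^+-k^-$ vertices. For uniform $k$, the variable $k^+-k^-$ is bounded in
probability, because the limiting walk oscillates. Hence in the limit every edge
of $T$ has a finite component on one side, and $T$ contains no doubly infinite
path.
\end{proof}

\subsection{Universality}

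\begin{theorem}\label{thm.univ}
Under Assumption \ref{ass.cost}, every optimal flow satisfies
\[
\frac1N\sum_v\delta(x_v,\rho_v)\wc\mathrm{Law}(X_0,\rho_\star)
\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}
Let $(q,\phi)$ be any equilibrium and let $(q',\phi')$ be that of Lemma
\ref{lem.ref}. Realize both on the same tree, conditionally independently given
$\TT$. A marking of $\TT$ is involution invariant exactly when its conditional
law is unchanged by moving the root across an edge. This property passes to
products, so the joint marking is involution invariant.

Set $h_v=\tanh(\phi_v-\phi_v')$, and $h_v=0$ if $W(X_v)=1$. Since $h$ is bounded
and $W$ is integrable, involution invariance gives
\[
\E\sum_vq_{ov}(h_o+h_v)=2\,\E\big[|W(X_o)-1|\,h_o\big]
=\E\sum_vq'_{ov}(h_o+h_v).
\]
If $q_{ov}>0$, then $\phi_o+\phi_v=c_{ov}\ge\phi'_o+\phi'_v$. As $\tanh$ is odd
and increasing, $h_o+h_v\ge0$. So every term on the left is nonnegative, and
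likewise every term on the right is nonpositive. All the terms therefore vanish.
Thus $q$, like $q'$, is supported on the edges that are tight for $\phi'$.

The difference $q-q'$ sums to zero at each vertex, so its support has no leaves.
If this support were nonempty, it would contain a doubly infinite path of tight
edges. Hence $q=q'$ almost surely. By conditional independence, $q=Q(\TT)$ for a
measurable function $Q$, which is determined by $q'$ and so is the same for all
equilibria.

In any limit provided by Lemma \ref{lem.tight}, the two trees are independent and
each carries the flow $Q$. So the pairs $(x_v,\rho_v)$ at two uniform vertices
converge to independent copies of $(X_0,\rho_\star)$. The average of any bounded
continuous function of $(x_v,\rho_v)$ therefore has the required limiting mean
and a variance that tends to zero.
\end{proof}

\section{Gaussian Particles in High Dimensions}\label{sec.gauss}

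We now work under Assumption \ref{ass.main}. The minimizers of \eqref{eq.LP} do
not change if the cost is multiplied by a positive constant, or if functions of
$i$ alone and of $j$ alone are added to it. We use this freedom to satisfy
Assumption \ref{ass.cost}.

\subsection{Normalization of the cost}

Mehler's kernel is the density of two standard Gaussian variables with
correlation $r$ relative to two independent ones:
\[
G_r(g,g')=\frac{e^{\ell_r(g,g')}}{\sqrt{1-r^2}},\qquad
\ell_r(g,g')=\frac{2rgg'-r^2(g^2+g'^2)}{2(1-r^2)}.
\]
It is a symmetric Markov kernel whose square is $G_{r^2}$. For $\theta>0$ define
$r_l\in(0,1)$, $\sigma$ and $\Lambda$ by
\[
\frac{r_l}{1-r_l^2}=\theta\lambda_l,\qquad\sigma^2=\sum_lr_l^2,\qquad
\Lambda=-\frac12\sum_l\log(1-r_l^2),
\]
and choose the unique $\theta$ for which
\begin{equation}\label{eq.theta}
\sqrt{2\pi}\,\sigma e^{\Lambda}=N .
\end{equation}
If $\theta$ stayed away from zero along a subsequence, then so would the ratios
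$r_l/\lambda_l$, and $\Lambda\ge\sigma^2/2$ would be at least a constant multiple
of $D$. This contradicts \eqref{eq.theta} and $\log N=o(D)$. Therefore
\begin{equation}\label{eq.small}
\max_lr_l\le\theta\to0,\qquad\sigma^2\sim2\log N,\qquad\sum_lr_l^4=o(\log N).
\end{equation}
Let $g_l$ be the $l$th coordinate of $\Sigma^{-1/2}z$, and set
\[
c^0(z,z')=-\sum_l\ell_{r_l}(g_l,g_l'),\qquad
G=\prod_lG_{r_l}=e^{\Lambda-c^0}.
\]
With $b(z)=\frac\theta2\sum_l(1-r_l)\lambda_lg_l^2$, our costs are
\begin{equation}\label{eq.cost}
c_{ij}=c^0(z_i,z_j)+\frac\theta2|x_i-x_j|^2
=\frac\theta2|u_i-u_j|^2-b(z_i)-b(z_j).
\end{equation}

\subsection{An operator estimate}

Let $\Pi$ be the projection of $L^2(\gamma)$ onto the constants. Let $\cA_s$ be
the integral operator on $L^2(\gamma)$ with kernel $N\one\{c^0\le s\}$.

\begin{lemma}\label{lem.operator}
For each $s\in\R$, we have $\|\cA_s-e^s\Pi\|\to0$ in operator norm.
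\end{lemma}

\begin{proof}
Let $\cT_\omega$ have kernel $Ge^{-\ii\omega c^0}$. It is the tensor product of
the one-dimensional contractions $\cT_{\omega,r_l}$, where $\cT_{\omega,r}$ has
kernel $G_re^{\ii\omega\ell_r}$.

\emph{Step 1: domination.} The measure $G_r(g_1,g)G_r(g_2,g)\,\cN(0,1)(dg)$ is
Gaussian, with total mass $G_{r^2}(g_1,g_2)$ and variance $(1-r^2)/(1+r^2)$. The
function $\ell_r(g_1,g)-\ell_r(g_2,g)$ is affine in $g$, with slope
$r(g_1-g_2)/(1-r^2)$. Hence the kernel of $\cT_{\omega,r}\cT_{\omega,r}^*$ has
modulus
\[
G_{r^2}(g_1,g_2)\exp\Big(-\frac{\omega^2r^2(g_1-g_2)^2}{2(1-r^4)}\Big).
\]
Under $G_{r^2}(g_1,\cdot)$, the variable $g_2$ is Gaussian with variance $1-r^4$.
So the integral of this modulus in $g_2$ is at most $(1+\omega^2r^2)^{-1/2}$.
Schur's test gives
\begin{equation}\label{eq.dom}
\|\cT_{t/\sigma}\|\le\prod_l(1+t^2r_l^2/\sigma^2)^{-1/4}\le(1+t^2/4)^{-1}.
\end{equation}
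The last inequality holds once $\sigma\ge2$, because
$\log(1+t^2y)\ge4y\log(1+t^2/4)$ for $0\le y\le1/4$.

\emph{Step 2: convergence for fixed $t$.} Let $\omega=t/\sigma$, which tends to
zero. The Hilbert--Schmidt distance from $\cT_{\omega,r}$ to the projection onto
the constants is at most $\|G_r-1\|_2+|\omega|\,\|\ell_r\|_2=O(r)$. So its second
singular value is $O(r)$. Singular values multiply under tensor products, and all
the factors are contractions. Thus $\cT_\omega$ is within $O(\theta)=o(1)$ of an
operator $\mathcal R$ of rank one.

Under $G(z,\cdot)\gamma$ we can write $g_l'=r_lg_l+(1-r_l^2)^{1/2}y_l$ with
independent standard Gaussian variables $y_l$. Then
\[
-c^0=\sum_lr_l(1-r_l^2)^{1/2}g_ly_l+\frac12\sum_lr_l^2(g_l^2-y_l^2).
\]
Let $z\sim\gamma$. By \eqref{eq.small}, the second sum is $o(\sigma)$ in $L^2$.
Given $z$, the first is a centred Gaussian variable whose variance, divided by
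$\sigma^2$, tends to one in probability. Hence
$\|\cT_\omega1-e^{-t^2/2}\|_2\to0$, and the same holds for
$\cT_\omega^*=\cT_{-\omega}$. An operator of rank one satisfies
$\mathcal Rf=\langle f,\mathcal R^*1\rangle\,\mathcal R1/\langle\mathcal R1,1\rangle$,
so
\begin{equation}\label{eq.point}
\|\cT_{t/\sigma}-e^{-t^2/2}\Pi\|\to0 .
\end{equation}

\emph{Step 3: inversion.} Take real $f_1,f_2$ of norm one. The image of the
signed measure $f_1(z)f_2(z')G\,d\gamma\,d\gamma$ under $-c^0$ has Fourier
transform $\gamma(f_1\cT_\omega f_2)$. By \eqref{eq.dom} it has a density $p$. By
\eqref{eq.point} and dominated convergence,
\[
\sqrt{2\pi}\,\sigma p(y)
=\frac1{\sqrt{2\pi}}\int e^{-\ii ty/\sigma}\gamma(f_1\cT_{t/\sigma}f_2)\,dt
=\gamma(f_1)\gamma(f_2)\,e^{-y^2/(2\sigma^2)}+o(1),
\]
uniformly in $y,f_1,f_2$. Using $1=Ge^{c^0-\Lambda}$ and \eqref{eq.theta}, we
obtain
\[
\gamma(f_1\cA_sf_2)=Ne^{-\Lambda}\int_{-s}^\infty e^{-y}p(y)\,dy
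=e^s\gamma(f_1)\gamma(f_2)+o(1),
\]
again uniformly in $f_1,f_2$.
\end{proof}

\subsection{Local convergence and expansion}

\begin{prop}\label{prop.gauss}
Under Assumption \ref{ass.main}, the costs \eqref{eq.cost} satisfy Assumption
\ref{ass.cost}.
\end{prop}

\begin{proof}
The term $\frac\theta2|x_i-x_j|^2$ is nonnegative and tends to zero uniformly on
bounded sets. As the measures $\eta^N$ are tight, this term does not affect (L).
It does not affect (E) either, since we may first discard the $\epsilon N/2$
vertices with the largest $|x_v|$. It thus suffices to treat $c^0$. Write
$C_s(z)=\{z':c^0(z,z')\le s\}$.

\emph{Proof of (L).} Fix $R$. Lemma \ref{lem.operator} shows that
$N\gamma(C_s(z))\to e^s$ in $L^2(\gamma)$. By monotonicity in $s$, there are
$\epsilon_N\to0$ such that the set
\[
B=\Big\{z:\sup_{s\le R}|N\gamma(C_s(z))-e^s|>\epsilon_N\Big\}
\]
has $\gamma(B)\to0$. Consider self-avoiding paths of $k$ edges, each of cost at
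most $R$, from a given vertex to a particle in $B$. Their expected number is at
most $\gamma(\cA_R^k\one_B)\le\|\cA_R\|^k\gamma(B)^{1/2}\to0$. So w.h.p.\ the two
$R$-neighbourhoods avoid $B$.

Next, $\one_{C_R(z)}\le e^{R-\Lambda}G(z,\cdot)$, whence
\[
\gamma(C_R(z)\cap C_R(z'))\le\frac{2\pi\sigma^2e^{2R}}{N^2}\,G^{(2)}(z,z'),
\qquad G^{(2)}=\prod_lG_{r_l^2}.
\]
For $r<1/4$, the fifth moment of $G_r$ at independent Gaussian arguments is
$(1-r^2)^{-2}(1-16r^2)^{-1/2}$. By \eqref{eq.small}, that of $G^{(2)}$ is
therefore $N^{o(1)}$. Markov's inequality and a union bound show that w.h.p.\
$G^{(2)}(z_i,z_j)\le N^{1/2}$ for all $i\ne j$. Then
\begin{equation}\label{eq.overlap}
\gamma(C_R(z_i)\cap C_R(z_j))\le N^{-4/3}\quad\text{for all }i\ne j .
\end{equation}

The two roots are distinct and not adjacent w.h.p. Explore their neighbourhoods
breadth first, revealing particles one at a time. Stop if a revealed particle
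lies in $B$ or a revealed pair violates \eqref{eq.overlap}, which has probability
$o(1)$. Suppose that a bounded number of particles have been revealed, and that
$v$ is the next vertex to process. The unrevealed particles are independent, with
law $\gamma$ conditioned to avoid the sets $C_R$ of the processed vertices. Each
therefore lies in $C_s(z_v)$ with probability $(e^s+o(1))/N$, uniformly in
$s\le R$. So the costs from $v$ to new vertices converge to the required Poisson
process. By \eqref{eq.overlap}, a new vertex is adjacent to an already revealed
vertex other than $v$ with probability $O(N^{-1/3})$. Hence no cycle appears and
the two neighbourhoods are disjoint. The indices of the revealed particles are
sampled uniformly without replacement, so their marks converge to independent
draws from $\eta$. The limiting neighbourhoods are finite, and (L) follows.

\emph{Proof of (E).} Let $n=\lceil\epsilon N\rceil$ and $a=8^{-1/\epsilon}$, and
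choose $s$ with $\epsilon ae^s>4$. Fix disjoint sets $V_1,V_2$ of $n$ vertices.
Reveal the particles of $V_1$ in turn, and let $U$ be the complement of the union
of the sets $C_s(z_i)$ revealed so far. Say that a step fails if $\gamma(U)\ge a$
and the new set removes less than $ae^s/(2N)$ from the measure of $U$. Lemma
\ref{lem.operator}, applied to $\one_U$, and Chebyshev's inequality bound the
conditional probability of failure by some $\zeta_N\to0$, uniformly in $U$.

If $\gamma(U)\ge a$ at the end, then at most $2N/(ae^s)<n/2$ steps did not fail.
This has probability at most $2^n\zeta_N^{n/2}\le8^{-N}$ for large $N$. If
$\gamma(U)<a$, all the particles of $V_2$ lie in $U$ with probability at most
$a^n\le8^{-N}$. A union bound over at most $4^N$ pairs $(V_1,V_2)$ completes the
proof.
\end{proof}

\section{Sequential Ensemble Transform}\label{sec.set}

\subsection{Limit of the transport step}

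\begin{theorem}[High-dimensional limit of the ensemble transform]\label{thm.main}
Let Assumption \ref{ass.main} hold, let $P$ minimize \eqref{eq.LP}, and set
$\rho_i^P=\sum_jP_{ij}\,\delta(P_{ij},x_j)$. Then, in probability,
\begin{align}
\frac1N\sum_i\delta(x_i,\rho_i^P)&\wc\mathrm{Law}(X_0,\rho_\star),
\label{eq.rows}\\
\frac1N\sum_i\delta(x_i^\OT)&\wc\rec_\Psi(\eta),\label{eq.xlimit}\\
\frac1{N\tr\Sigma}\sum_i|z_i^\OT|^2&\to\kappa .\label{eq.zlimit}
\end{align}
\end{theorem}

\begin{proof}
Since $\tr\Sigma\ge D$, Bernstein's inequality gives, w.h.p.,
\begin{equation}\label{eq.orth}
\max_{i,j}\big|\langle z_i,z_j\rangle-\one_{i=j}\tr\Sigma\big|
=O\big(\sqrt{D\log N}+\log N\big)=o(\tr\Sigma).
\end{equation}
We first show that little mass both enters and leaves the same particle. Let
\[
t_k=\min(w_k,1)-P_{kk}=\min\Big(\sum_{i\ne k}P_{ik},\sum_{j\ne k}P_{kj}\Big),
\qquad O=\{v:|x_v|^2\ge\tr\Sigma/8\}.
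\]
Tightness and uniform integrability give $\sum_{v\in O}(1+w_v)=o(N)$. Suppose
that $P_{ik}>0$ and $P_{kj}>0$, with $i\ne k$ and $j\ne k$. Exchanging the two
destinations cannot lower the cost, so $\langle u_i-u_k,u_k-u_j\rangle\ge0$. By
\eqref{eq.orth}, the $z$-part of this product is at most $-(1-o(1))\tr\Sigma$. If
$i,j,k\notin O$, its $x$-part is at most $\tr\Sigma/2$, a contradiction. So for
$k\notin O$, either all the mass entering $k$ comes from $O$, or all the mass
leaving $k$ goes to $O$. Therefore, w.h.p.,
\[
\sum_kt_k\le2|O|+\sum_{v\in O}w_v=o(N).
\]

If $W_0=1$ almost surely, this shows that $\sum_k(1-P_{kk})=o(N)$, which gives
\eqref{eq.rows}. Otherwise let $q$ be the restriction of $P$ to $I\times J$.
Every other off-diagonal entry leaves a vertex of $J$ or enters a vertex of $I$,
so these entries sum to at most $\sum_kt_k$. Hence \eqref{eq.marg} holds, and the
average bounded-Lipschitz distance between $\rho_i^P$ and $\rho_i$ tends to zero.
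Linear programming duality for \eqref{eq.LP}, together with \eqref{eq.cost},
provides potentials satisfying \eqref{eq.dual}. Proposition \ref{prop.gauss} and
Theorem \ref{thm.univ} now give \eqref{eq.rows}.

We have $x_i^\OT=\int x\,\rho_i^P(da,dx)$, and
\[
\frac1N\sum_i\int_{|x|>L}|x|\,\rho_i^P(da,dx)=\frac1N\sum_jw_j|x_j|\one_{|x_j|>L}.
\]
The right-hand side tends to zero as $L\to\infty$, uniformly in $N$. So
\eqref{eq.xlimit} follows from \eqref{eq.rows} by truncation. Finally,
\eqref{eq.orth} shows that, uniformly in $i$,
\[
\frac{|z_i^\OT|^2}{\tr\Sigma}=\sum_jP_{ij}^2+o(1)=\int a\,\rho_i^P(da,dx)+o(1).
\]
Since $0\le a\le1$, \eqref{eq.zlimit} also follows from \eqref{eq.rows}.
\end{proof}

\subsection{Sharpness of the dimension condition}

\begin{prop}\label{prop.sharp}
For each $\alpha>0$ there is an example with $\Sigma=I_d$, $N\to\infty$ and
$\log N\le\alpha d$ in which the first two conditions of Assumption
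\ref{ass.main} hold and \eqref{eq.rows} fails.
\end{prop}

\begin{proof}
Let $L^2=80/\alpha$, $x=(\varsigma,y)\in[0,L]\times[0,1]$ and $\Psi=\frac12+y$.
Take $N=2^k$, and put a quarter of the particles at each corner. Let $f(N)$ be
the expected minimum of \eqref{eq.LP}, divided by $N$, when $\varsigma$ is
deleted from the cost. The product coupling shows that $0\le f\le2d+1$.

Let $\chi=\frac1N\sum_{i,j}P_{ij}|\varsigma_i-\varsigma_j|/L$ be the fraction of
mass that changes its value of $\varsigma$ in the full problem. One feasible plan
transports the two halves $\{\varsigma=0\}$ and $\{\varsigma=L\}$ separately.
Comparing $P$ with it gives
\[
f(N)+L^2\,\E\chi\le f(N/2).
\]
The differences $f(2^{k-1})-f(2^k)$, for $\alpha d/2<k\le\alpha d$, sum to at
most $2d+1$. For large $d$, one of them is therefore at most $5/\alpha$. For this
$k$ we have $\log N\le\alpha d$ and $\E\chi\le1/16$. But \eqref{eq.rows} would
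imply $\E\chi\to\frac12\E(1-W_0)_+=1/8$.
\end{proof}

\subsection{Limit of the algorithm}

Consider targets $\eta_k\otimes\gamma$ with $\eta_k=\bayes_{\Psi_k}(\eta_{k-1})$,
for $1\le k\le K$. At step $k$, SET applies the ensemble transform for $\Psi_k$
and then mutates the particles independently. We let the mutation move $x$ by an
$\eta_k$-invariant kernel $M_k$ and draw $z$ afresh from $\gamma$. It thus mixes
perfectly in the uninformed directions. Let $\eta_k^N$ be the empirical
distribution of the informed coordinates after step $k$, and define
\[
\bar\eta_0=\eta_0,\qquad\bar\eta_k=\rec_{\Psi_k}(\bar\eta_{k-1})\,M_k .
\]

\begin{theorem}[High-dimensional limit of SET]\label{thm.set}
Suppose that each $\Psi_k$ is positive and continuous, that $(1+|x|)\Psi_k$ is
bounded, and that $x\mapsto M_k(x,\cdot)$ is weakly continuous at
$\rec_{\Psi_k}(\bar\eta_{k-1})$-almost every point. Start from $N$ independent
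draws from $\eta_0\otimes\gamma$. If $\log N=o(D)$, then
$\eta_k^N\wc\bar\eta_k$ in probability for each $k\le K$.
\end{theorem}

\begin{proof}
The claim holds for $k=0$. Assume it for $k-1$, and pass to a subsequence along
which the convergence is almost sure. The uninformed coordinates are fresh draws,
so Assumption \ref{ass.main} holds conditionally on the informed ones. By
\eqref{eq.xlimit}, the transformed particles converge to
$\rec_{\Psi_k}(\bar\eta_{k-1})$. Let $f$ be bounded and continuous. Given the
transformed particles, $\eta_k^N(f)$ has mean $\frac1N\sum_iM_kf(x_i^\OT)$ and
variance at most $\|f\|_\infty^2/N$. The mean converges to $\bar\eta_k(f)$,
because $M_kf$ is bounded and almost everywhere continuous. The argument applies
within every subsequence, which proves the claim for $k$.
\end{proof}

In an SMC sampler with the same kernels, the informed coordinates evolve
independently of $d$, and they converge to the correct law $\eta_k$.

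\section{Examples}\label{sec.examples}

\subsection{Variance lost at one temperature}

Suppose that $W_0$ is standard exponential. The effective sample size
$1/\E W_0^2$ is then $1/2$, the default threshold in \cite{SET}. By lack of
memory, the records in \eqref{eq.A} form a Poisson process of rate one. Two
points $s,t\in(0,1)$ lie in the same spacing with probability $e^{-|s-t|}$, so
\[
\kappa=\int_0^1\!\!\int_0^1e^{-|s-t|}\,ds\,dt=\frac2e .
\]
One step thus removes about $26\%$ of the uninformed variance, in the limit,
whether $N$ grows like $\log d$ or like $e^{\sqrt d}$.

For general weights, $A_0^2\le\sum_kA_k^2\le A_0^2+(1-A_0)^2$ gives
\[
\E|W_0-1|-2\,\mathrm{Var}(W_0)\le1-\kappa\le\E|W_0-1| .
\]
The loss is therefore of first order in a small temperature increment, although
the loss of effective sample size is of second order.

\subsection{Fine tempering freezes the weights of the modes}

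Let $\cX=[-2,2]$, and let $\eta_0$ have a density with support
$[-2,-1]\cup[1,2]$. Let $\Psi_k=\exp[(\tau_k-\tau_{k-1})V]$, with $V$ continuous
on $\cX$ and $0=\tau_0<\cdots<\tau_K=1$. Let $M_k(x,\cdot)$ be $\eta_k$
conditioned on the sign of $x$, so that it mixes perfectly within each mode.

If the increments $\tau_k-\tau_{k-1}$ are small enough, all the weights exceed
$3/4$. Then $A_0>3/4$, and $\sum_kA_kX_k$ has the sign of $X_0$ and modulus at
least $1/4$. Theorem \ref{thm.set} shows that, in the limit, SET gives each mode
its \emph{prior} probability, regardless of the data.

\subsection{Coarse tempering erases the smaller mode}

Let $x=(\varsigma,y)\in[-1,1]\times\R^2$. Under the prior, $\varsigma=1$ with
probability $p_0\in(0,\frac12)$ and $\varsigma=-1$ otherwise, and
$y\sim\cN(0,I_2)$ independently. For $b>1$ take
\[
\Psi_k=\exp\big[-(b^k-b^{k-1})|y|^2/2\big].
\]
These potentials temper an observation of $y$ with value zero and noise variance
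$(b^K-1)^{-1}$. Every target gives probability $p_0$ to the mode $\varsigma=1$.
The kernel $M_k$ draws $y$ from its exact law $\cN(0,b^{-k}I_2)$ and replaces
$\varsigma$ by its sign. At each step, $W_0$ has the law of $bU^{b-1}$ with $U$
uniform on $(0,1)$. The choice $b=2+\sqrt2$ gives an effective sample size of
$1/2$.

\begin{prop}
There is $\varrho<1$, depending only on $b$ and $p_0$, such that
$\bar\eta_K(\varsigma=1)\le\varrho^Kp_0$ for all $K$.
\end{prop}

\begin{proof}
Almost surely no subfamily of the $A_k$ sums to $1/2$. Otherwise its complement
would too, and one of the two omits the last nonzero coefficient. That one is a
finite sum of terms taken from $W_0$ and the successive record increments, which
are independent and have no atoms. In particular, the continuity hypothesis of
Theorem \ref{thm.set} holds.

The signs are independent of the coefficients $A=(A_k)$. Hence
$p_k=\bar\eta_k(\varsigma=1)$ satisfies $p_k=F(p_{k-1})$, where
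\[
F(p)=\E\,h_A(p),\qquad h_A(p)=\PP\Big(\sum_lA_l\varsigma_l>0\,\Big|\,A\Big),
\]
and the $\varsigma_l$ are independent signs, positive with probability $p$. By
symmetry, $h_A(\frac12)=\frac12$. If $\max_lA_l>\frac12$, then $h_A(p)=p$.
Otherwise no single sign decides the outcome, and $h_A'(0)=0$.

The Moore--Shannon inequality \cite{BES} states that $p(1-p)h'>h(1-h)$ on
$(0,1)$, where $h(p)$ is the mean of an increasing Boolean function that is
neither constant nor a single coordinate. So when $\max_lA_l<\frac12$, the
function $\mathrm{logit}\,h_A(p)-\mathrm{logit}\,p$ is strictly increasing, and
$h_A(p)<p$ for $p<\frac12$. This case has positive probability, since $W_0$ has
support $[0,b]$: take $W_0<\frac12$, followed by many weights slightly above one.

It follows that $F(p)/p$ is continuous and less than one on $(0,p_0]$. By
dominated convergence it tends to $\PP(\max_lA_l>\frac12)<1$ as $p\to0$. Take for
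$\varrho$ its supremum on $(0,p_0]$.
\end{proof}

Each temperature acts as a weighted majority vote. The limiting mass of the
smaller mode decays at least like a power of the noise level, although the data
carry no information about the mode.

\section{Conclusions}\label{sec.conclusions}

When the effective number of uninformed directions is much larger than $\log N$,
these directions decide which particles are coupled, and the ensemble transform
converges to the record transform. Its bias does not vanish with any
subexponential number of particles, and perfect mixing within modes need not
remove it. The robustness to mutation kernels reported in \cite{SET} therefore
does not extend to multimodal targets in this regime. In our model the remedy is
to leave $z$ out of the cost, after which the informed coordinates follow SET in
dimension $m$.

We have assumed an exact product structure and, for Theorem \ref{thm.set}, a
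fixed sequence of temperatures and a complete refreshment of $z$. The proofs give
no rate of convergence. We leave open the case of partial refreshment, and the
form of the limit when $\log N$ is proportional to $d$.

\end{document}
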